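# Exact Risk of the Exponentiated Gradient Bandit Strategy with Shifted Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the effect of adding a slowly growing constant to all observed losses in the exponentiated gradient (Exp3) strategy. The number of actions is fixed and the horizon is unknown. The losses have bounded conditional second moments, and are either nonnegative or have an exponential lower tail. For a class of regularly varying tunings in which the shift outgrows the iterated logarithm ln\* t, we find the exact asymptotic excess risk: every suboptimal action contributes the same amount, whatever its gap and its noise. Under one more growth condition, the number of plays of each action has a deterministic equivalent, uniformly over all gaps, given by the mean of a Gibbs measure on the simplex. The strategy is then stable in the sense of Lai and Wei without any added regularizer. Within the class of tunings considered, both conditions are necessary for these formulas, already for two actions.

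## 1. INTRODUCTION

In the multi-armed bandit problem, a forecaster picks one of $N$ actions at each of $T$ rounds and sees only the loss of that action. The excess risk is the expected average loss minus the smallest mean loss. The basic randomized strategy, Exp3 (Auer et al. (2002)), applies exponentiated gradient steps to importance-weighted losses. General accounts are given by Cesa-Bianchi and Lugosi (2006) and Lattimore and Szepesvári (2020).

Juditsky et al. (2008) analysed this strategy for unbounded stochastic losses and unknown horizon. For nonnegative losses they proved a gap-free bound of order $\sqrt{(N/T)\ln N}$. For signed losses they added a shift $\Delta_t$ of order $\ln t$ to each loss, cut the result at zero, and obtained the same bound times $\ln T$. The shift is common to all actions, so apart from the cut it has no effect on the expected update. We ask what it does to the strategy.

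It turns out to govern the whole dynamics. After importance weighting, the shift becomes a noise that dominates the noise of the losses. The sampling distribution then moves like a Wright–Fisher diffusion with mutation and selection, whose equilibrium is explicit. This gives exact formulas in place of bounds. In particular, the factor $\ln T$ of Juditsky et al. (2008) is really paid on every problem that has a suboptimal action. We do not improve the gap-free rate itself: other strategies attain $\sqrt{N/T}$ (Audibert and Bubeck (2009), Wei and Srivastava (2020)).

A different line of work studies *stability* (Lai and Wei (1982)). This means that the numbers of plays have deterministic equivalents, and it justifies classical confidence intervals on bandit data. Upper confidence bound strategies are stable (Kalvit and Zeevi (2021), Khamaru and Zhang (2024)). The closest work to ours is Halder et al. (2026). They show that cumulative regret $O(\sqrt T)$ excludes stability, so that the usual Exp3 is unstable. They then obtain stability and precise regret for mirror descent by adding a log-barrier and a floor on the probabilities. This uses a known horizon and losses in $[0,1]$, and costs regret of larger order than $\sqrt T\ln T$.

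We show that a shift alone is enough, with unknown horizon and unbounded losses. For nonnegative losses the worst-case regret can be $(N-1+o(1))(\ln^*T)^3\sqrt T$. On the other hand, their bounds are non-asymptotic and allow $N$ to grow, whereas ours are asymptotic for fixed $N$.

Diffusion approximations of learning rules go back at least to Norman (1972); for bandits see Kuang and Wager (2024) and Lattimore (2026). The equilibrium of the Wright–Fisher diffusion is classical (Ethier and Kurtz (1986)), and so is averaging by a Poisson equation (Benveniste et al. (1990)). The main difficulty here is that, without a floor, importance weights can be arbitrarily large and the diffusion approximation then fails. We show that this happens in a vanishing fraction of the rounds.

Sections 2 and 3 give the setting and the results. Section 4 defines the strategy, and Appendix A contains the proofs.

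## 2. STATEMENT OF THE PROBLEM

Fix $N\ge2$. At time $t$ the forecaster chooses $k_t\in\{1,\dots,N\}$ and observes a loss $\eta_t$. Put $\mathcal F_t=\sigma\{k_s,\eta_s:s\le t\}$ and
$$\Phi_T=\frac1T\sum_{t\le T}\eta_t,\qquad n_k(T)=\sum_{t\le T}1\{k_t=k\}.$$
Write $\mathbb E_k$ for expectation given $\mathcal F_{t-1}$ and $k_t=k$. We use the assumptions of Juditsky et al. (2008), each for all $t$ and $k$.

**A1.** $\mathbb E_k\eta_t=a_k$, where $a=(a_1,\dots,a_N)$ is deterministic and unknown.

**A2.** $\mathbb E_k\eta_t^2\le\sigma^2$.

**A3.** $\eta_t\ge0$.

**A4.** $\mathbb E_k|\eta_t|e^{-\kappa\eta_t/\sigma}\le C_\eta\sigma$.

For fixed positive constants $\sigma,\kappa,C_\eta$, let $\mathcal C$ be either the class of all loss processes satisfying A1-A2-A3, or the class of those satisfying A1-A2-A4. Independence is not assumed. The gaps are $\delta_k=a_k-a_{\min}$, where $a_{\min}=\min_ja_j$. Thus $\delta_k\le2\sigma$, and
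$$\mathbb E\Phi_T-a_{\min}=\frac1T\sum_k\delta_k\,\mathbb En_k(T).\tag{1}$$

We denote by $\Theta$ the probability simplex in $\mathbb R^N$ and by $p^{(k)}$ the components of $p\in\Theta$. The iterated logarithm $\ln^*t$ is the number of times $\ln$ must be applied to $t$ to reach a value at most 1.

## 3. RESULTS

The strategy of Section 4 has two tuning sequences, the shift $\Delta_t\ge0$ and the temperature $\beta_t>0$. Consider the following conditions.

**B1.** Both sequences are nondecreasing, $\Delta_t\to\infty$, and $\Delta_t$ and $\beta_t/\sqrt t$ are slowly varying. Moreover,
$$\beta_t-\beta_{t-1}=O(\beta_t/t),\qquad\beta_t=O(\Delta_t\sqrt t).$$
For the class defined by A4, we also require $\Delta_t\ge(\sigma/2\kappa)\ln t$.

**B2.** $\Delta_t/\ln^*t\to\infty$.

**B3.** $\beta_t=o(\Delta_t\sqrt t)$.

Define
$$\lambda_t=\frac{2\beta_{t-1}}{\Delta_t^2},\qquad R_T=\sum_{t\le T}\frac1{\lambda_t}\sim\frac{T\Delta_T^2}{\beta_T}.\tag{2}$$
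The finitely many terms with $\Delta_t=0$ are omitted here and in (3). Let $\pi(\theta)$ be the mean of the Gibbs measure on the simplex, and put
$$\pi(\theta)=\frac{\int_\Theta p\,e^{-\theta^\top p}dp}{\int_\Theta e^{-\theta^\top p}dp},\qquad n_k^*(T)=\sum_{t\le T}\pi^{(k)}(\lambda_ta).\tag{3}$$

**Theorem 1.** Let B1-B2 hold, and fix a process in $\mathcal C$ with $m<N$ optimal actions. Then, for every $k$ with $\delta_k>0$,
$$\mathbb E\left|\frac{\delta_kn_k(T)}{R_T}-1\right|\to0 .$$
In particular, $\mathbb E\Phi_T-a_{\min}\sim(N-m)\Delta_T^2/\beta_T$.

**Theorem 2.** Let B1-B2-B3 hold. Then
$$\sup_{\mathcal C}\ \max_k\ \mathbb E\left|\frac{n_k(T)}{n^*_k(T)}-1\right|\to0,\tag{4}$$
and $\sup_{\mathcal C}(\mathbb E\Phi_T-a_{\min})\sim(N-1)\Delta_T^2/\beta_T$.

**Theorem 3.** Let $N=2$, let B1 hold, and let the losses be deterministic.

(i) If $a=(0,1)$ and B2 fails, then $\liminf_T\mathbb En_2(T)/R_T<1$.

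(ii) If $a=(0,0)$, B2 holds and B3 fails, then $n_1(T)/T$ does not converge in probability to $1/2$.

**Corollary 1.** Let B1-B2-B3 hold. Consider any sequence of processes in $\mathcal C$, indexed by $T$. Suppose that $\mathbb E_k(\eta_t-a_k)^2=s_k^2$ is deterministic and independent of $t$. Suppose also that $s_k^{-1}$ and $\mathbb E_k|\eta_t|^{2+\alpha}$ are bounded by a fixed constant, for some $\alpha\in(0,2]$. Let $\hat a_k$ and $\hat s_k^2$ be the sample mean and variance of action $k$. Then the vector
$$\big(\sqrt{n_k(T)}\,(\hat a_k-a_k)/\hat s_k\big)_{k\le N}$$
converges in law to the standard Gaussian vector.

*Remark 1.* The tuning (7) below, used by Juditsky et al. (2008) for signed losses, satisfies B1-B2. Theorem 1 gives
$$\mathbb E\Phi_T-a_{\min}\sim\frac{N-m}{N}\cdot\frac{\sigma\sqrt{N\ln N}}{4\kappa^2c_0}\cdot\frac{\ln T}{\sqrt T}.$$
For their recommended $c_0=(\sqrt2\kappa)^{-1}$, this is asymptotically $(N-m)/(4N)$ times their upper bound, whatever the gaps and the noise.

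*Remark 2.* Statement (4) covers ties and gaps that depend on $T$. For $N=2$ and a gap $\delta>0$, it gives, uniformly in $\delta$,
$$T(\mathbb E\Phi_T-a_{\min})\sim\sum_{t\le T}\Big(\frac1{\lambda_t}-\frac{\delta}{e^{\lambda_t\delta}-1}\Big).$$
Under B1-B2-B3, every fixed problem with a unique optimal action is asymptotically a worst case.

*Remark 3.* By symmetry, Theorem 3(ii) excludes any deterministic equivalent for $n_1(T)$. Part (i) shows that our formulas fail without B2. It does not exclude stability with a different equivalent.

## 4. DEFINITION OF THE STRATEGY

We use the strategy of Juditsky et al. (2008) with unit step sizes and a uniform start. Let $e_k$ be the $k$th coordinate vector. Let $G_\beta(\zeta)\in\Theta$ have components proportional to $e^{-\zeta^{(k)}/\beta}$.

1. Set $\zeta_0=0$ and $p_0=G_{\beta_0}(0)$.
2. For $t=1,2,\dots$, draw $k_t$ from $p_{t-1}$, observe $\eta_t$, and set
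$$Y_t=\max\{\eta_t+\Delta_t,0\},\tag{5}$$
$$\zeta_t=\zeta_{t-1}+\frac{Y_t}{p_{t-1}^{(k_t)}}\,e_{k_t},\qquad p_t=G_{\beta_t}(\zeta_t).\tag{6}$$

Their tuning for signed losses is
$$\Delta_t=\frac{\sigma}{2\kappa}\ln t,\qquad\beta_{t-1}=c_0\sigma\sqrt{\frac{Nt}{\ln N}}\,\ln(t\vee e).\tag{7}$$
It fails B3, but the same shift with $\beta_{t-1}=\sqrt t$ satisfies all three conditions. For nonnegative losses, all three hold with
$$\Delta_t=(\ln^*t)^{3/2},\qquad\beta_{t-1}=\sqrt t .$$
This choice involves neither $T$ nor $\sigma$, and gives $R_T\sim(\ln^*T)^3\sqrt T$.

The proofs rest on the following operator. View a smooth function $g$ on $\Theta$ as a function of $x\in\mathbb R^N$ through $p=G_1(x)$, and write $\partial_j=\partial/\partial x^{(j)}$. Put
$$L_\theta g=\sum_j\Big(\frac{\partial_j^2g}{p^{(j)}}+\theta_j\partial_jg\Big).\tag{8}$$
We have $\partial_jp=-p^{(j)}(e_j-p)$ and $\partial_j^2p=p^{(j)}(1-2p^{(j)})(e_j-p)$. In terms of the derivatives $g_k,g_{ik}$ with respect to $p$, this gives
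$$L_\theta g=\sum_{i,k}p^{(i)}(1\{i=k\}-p^{(k)})g_{ik}+\sum_k\big[1-Np^{(k)}-p^{(k)}(\theta_k-\theta^\top p)\big]g_k.\tag{9}$$
This is a Wright–Fisher generator, with equilibrium density proportional to $e^{-\theta^\top p}$. Informally, one round advances the diffusion with $\theta=\lambda_ta$ by a time $1/(\beta_{t-1}\lambda_t)$. Condition B2 makes this approximation valid in most rounds, and B3 leaves the diffusion enough time to average.

## REFERENCES

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32:48–77, 2002.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

N.H. Bingham, C.M. Goldie, and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

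N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S.N. Ethier and T.G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

A. Juditsky, A.V. Nazin, A.B. Tsybakov, and N. Vayatis. Gap-free bounds for stochastic multi-armed bandit. In *17th IFAC World Congress*, 2008.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In *NeurIPS*, 2021.

K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. Preprint, 2024.

X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

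T.L. Lai and C.Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10:154–166, 1982.

T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M.F. Norman. *Markov Processes and Learning Models*. Academic Press, 1972.

G.W. Schwarz. Smooth functions invariant under the action of a compact Lie group. *Topology*, 14:63–68, 1975.

L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493, 2020.

## Appendix A. PROOFS

We first collect the tools. Condition B1 is assumed throughout. Constants $C$ and $O(\cdot)$ do not depend on $t$, on $T$, or on the process in $\mathcal C$.

By the uniform convergence theorem and Karamata's theorem (Bingham et al. (1987)),
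$$\Delta_{\lceil sT\rceil}/\Delta_T\to1,\qquad\beta_{\lceil sT\rceil}/\beta_T\to\sqrt s,\qquad\lambda_{\lceil sT\rceil}/\lambda_T\to\sqrt s,$$
locally uniformly in $s>0$, and $R_T\sim2T/\lambda_T$. Also $\beta_T+\Delta_T\sqrt T=O(R_T)$.

Call a bounded nonnegative array $(u_t)_{t\le T}$ *negligible* if $\sum_{t\le T}\mathbb Eu_t=o(T)$. Then $\sqrt{u_t}$ is negligible too, and
$$\sum_{t\le T}\big(\lambda_t^{-1}+\beta_t/t\big)\,\mathbb Eu_t=o(R_T).\tag{A.1}$$
Indeed, the weights with $t\le\tau T$ add up to at most $(C\sqrt\tau+o(1))R_T$, and each remaining weight is at most $C_\tau R_T/T$.

Choose $t_0$ such that $\Delta_t\ge\max(1,2\sigma)$ and $\beta_{t-1}\ge4\Delta_t$ for $t\ge t_0$. Earlier rounds add only $O(1)$ to the sums below, and we disregard them in expansions. Within round $t$, abbreviate
$$p=p_{t-1},\quad\beta=\beta_{t-1},\quad\Delta=\Delta_t,\quad\lambda=\lambda_t,\quad Y=Y_t,\quad J=\frac{Y}{\beta p^{(k_t)}}.$$
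We have $|Y-\Delta|\le|\eta_t|$ and
$$\mu_j:=\mathbb E_jY=\Delta+a_j+b_j,\qquad0\le b_j\le Ct^{-1/2}\le\frac C{\lambda\Delta}.\tag{A.2}$$
Here $b_j=0$ under A3. Under A4,
$$b_j\le\mathbb E_j|\eta_t|1\{\eta_t<-\Delta\}\le C_\eta\sigma e^{-\kappa\Delta/\sigma}.$$

Split the update into two parts. The first takes $p$ to $\tilde p=G_\beta(\zeta_t)$, where
$$\tilde p=\frac{p-we_{k_t}}{1-w},\qquad w=p^{(k_t)}(1-e^{-J})\le Y/\beta.\tag{A.3}$$
The second raises the temperature from $\beta_{t-1}$ to $\beta_t$. Let $H$ denote entropy. Along the path $\rho=G_b(\zeta_t)$, $\beta_{t-1}\le b\le\beta_t$, we have
$$\frac{d\ln\rho^{(k)}}{d\ln b}=-\ln\rho^{(k)}-H(\rho)\ge-\ln N .$$
Since $\ln(\beta_t/\beta_{t-1})\le C/t$, it follows that
$$\rho^{(k)}\le e^{C/t}p_t^{(k)},\qquad|p_t^{(k)}-\tilde p^{(k)}|\le\frac Ct\sqrt{p_t^{(k)}}.\tag{A.4}$$

Finally, define
$$z_j=\frac{\Delta}{\beta p^{(j)}},\qquad\varepsilon_t=\frac1\Delta+\sum_j\min(1,z_j).$$

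**Lemma 1.** Let $x=\zeta_{t-1}/\beta$ and let $f$ be smooth. Suppose that $|\partial_j^if(x+ue_j)|\le Mp^{(j)}$ for $i=2,3$, all $j$ and all $u\ge0$. Then
$$\mathbb E\{f(x+Je_{k_t})-f(x)\mid\mathcal F_{t-1}\}=\frac1\beta\sum_j\mu_j\partial_jf+\frac1{\beta\lambda}\Big(\sum_j\frac{\partial_j^2f}{p^{(j)}}+O(M\varepsilon_t)\Big).$$

*Proof.* When $k_t=j$, the remainder of the second-order Taylor expansion is at most $Mp^{(j)}J^2\min(1,J)$. Its expectation is therefore at most
$$M\beta^{-2}\sum_j\mathbb E_jY^2\min(1,z_jY/\Delta).$$
Separating the cases $|\eta_t|\le\Delta$ and $|\eta_t|>\Delta$, we bound each summand by $8\Delta^2\min(1,z_j)+4\sigma^2$. In the second-order term, use $|\mathbb E_jY^2-\Delta^2|\le2\sigma\Delta+\sigma^2$. □

Let $g$ be smooth on $\Theta$ and $f=g\circ G_1$. Then $|\partial_j^if|\le C_gp^{(j)}$ for $i=1,2,3$, the coordinate $p^{(j)}$ decreases in $x^{(j)}$, and $\sum_j\partial_jf=0$. Thus Lemma 1 and (A.2) give
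$$g(\tilde p)-g(p)=\frac{L_{\lambda\delta}\,g(p)+O(\varepsilon_t)}{\beta\lambda}+\xi_t,\qquad\mathbb E\xi_t^2\le\frac C{\beta\lambda}.\tag{A.5}$$
Here $\xi_t$ is a martingale difference, and the constants depend on $g$. The variance bound follows from $|g(\tilde p)-g(p)|\le C_gY/\beta$.

The next lemma is the only place where B2 is used.

**Lemma 2.** Under B2, $(\varepsilon_t)$ is negligible, uniformly over $\mathcal C$.

*Proof.* Fix $k$, and put $X_t=-\ln p_t^{(k)}$ and $\tilde X_t=-\ln\tilde p^{(k)}$. By (A.3),
$$\tilde X_t-X_{t-1}=J\,1\{k_t=k\}+\ln(1-w),\qquad\ln(1-w)\le-p^{(k_t)}(J-J^2/2).$$
Hence, for all $t\ge1$,
$$\mathbb E\{\tilde X_t-X_{t-1}\mid\mathcal F_{t-1}\}\le\frac{\mu_k-\sum_jp^{(j)}\mu_j}\beta+\frac{N(\Delta+\sigma)^2}{2\beta^2}\le\frac C\beta .$$
By (A.4), $X_t\le\tilde X_t+C/t$. Summation gives $\mathbb EX_t\le CT/\beta_T$ for $t\le T$.

For every $h>0$,
$$\min(\tilde X_t,h)-\min(X_{t-1},h)\le1\{X_{t-1}\le h\}\big(\tilde X_t-X_{t-1}-(\tilde X_t-h)_+\big).$$
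The same summation, with $X_T\ge0$, now gives
$$\sum_{t\le T}\mathbb E\,1\{X_{t-1}\le h\}(\tilde X_t-h)_+\le CT/\beta_T,\tag{A.6}$$
where $C$ does not depend on $h$.

Fix $\tau,\epsilon\in(0,1)$, and consider $\tau T\le t\le T$ with $T$ large. Put $\Lambda=\ln(\beta_T/\Delta_T)$ and $y=X_{t-1}-\Lambda$, so that $p^{(k)}e^y=\Delta_T/\beta_T$. Define levels by
$$y_0=\ln\epsilon,\qquad y_{i+1}=y_i+e^{y_i}/8 .$$
Suppose $y\in[y_i,y_{i+1}]$, and take $h=\Lambda+y_{i+1}$. For large $T$ we have
$$h-X_{t-1}\le e^y/8,\qquad2p^{(k)}\le\epsilon/8\le e^y/8,\qquad\mathbb E_kJ\ge e^y/2 .$$
If $k_t=k$, then $\tilde X_t\ge X_{t-1}+J-2p^{(k)}$. Consequently
$$\mathbb E\{(\tilde X_t-h)_+\mid\mathcal F_{t-1}\}\ge\frac{p^{(k)}e^y}4=\frac{\Delta_T}{4\beta_T}.$$
By (A.6), the expected number of rounds spent in any one level is at most $CT/\Delta_T$.

After a number of steps depending only on $\epsilon$, we have $y_i\ge6$. From then on $y_{i+1}/2\ge e^{y_i/2}$. So $C_\epsilon+\ln^*T$ levels cover $[\ln\epsilon,T]$. Also $\mathbb P(y>T)\le C/\beta_T$ by Markov's inequality. By B2, the expected number of rounds in $[\tau T,T]$ with $y\ge\ln\epsilon$ is therefore $o(T)$.

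In the other rounds of this interval, $z_k\le2\epsilon/\sqrt\tau$. Let $T\to\infty$, then $\epsilon\to0$, then $\tau\to0$. □

For a nonempty set $F$ of actions, let $\pi_F$ and $L^F$ be the analogues of $\pi$ and $L$ on the simplex over $F$. Let $I$ be the complement of $F$.

**Lemma 3.** (a) For every $\theta\in\mathbb R^F$ and $k\in F$, there is a smooth $g$ on the simplex over $F$ with $L^F_\theta g(q)=q^{(k)}-\pi_F^{(k)}(\theta)$.

(b) Let $\theta\in\mathbb R_+^N$ have $\theta_1=0$. Then $\theta_k\pi^{(k)}(\theta)\le1$ for all $k$. Suppose that the subvector $\theta_F$ tends to a finite limit $\bar\theta$ and that $\theta_k\to\infty$ for $k\in I$. Then $\pi^{(k)}(\theta)\to\pi_F^{(k)}(\bar\theta)$ for $k\in F$, and $\theta_k\pi^{(k)}(\theta)\to1$ for $k\in I$.

*Proof.* (a) The case $|F|=1$ is trivial. Otherwise, put $q^{(k)}=|\omega_k|^2$ for $\omega$ on the unit sphere of $\mathbb C^F$. The uniform measure on the sphere is mapped to the uniform measure on the simplex. With $D$ the spherical Laplacian,
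$$Dq^{(k)}=4(1-|F|q^{(k)}),\qquad\nabla q^{(i)}\cdot\nabla q^{(k)}=4q^{(i)}(1\{i=k\}-q^{(k)}).$$
By (9), on functions of $q$ we have $4L^F_\theta=D-\nabla U\cdot\nabla$, where $U=\theta^\top q$.

This operator is elliptic on a compact connected manifold and symmetric for the weight $e^{-U}$. So every smooth function of weighted mean zero is the image of a smooth function. Average the solution over rotations of the separate coordinates, and extend it to a smooth invariant function on $\mathbb C^F$. By Schwarz (1975), a smooth function invariant under a compact linear group is a smooth function of the generating invariant polynomials. Here these are the $|\omega_k|^2$.

(b) Let $k\ne1$ and $\theta_k>0$. Given all coordinates other than $p^{(1)}$ and $p^{(k)}$, the variable $p^{(k)}$ is a truncated exponential with rate $\theta_k$. Its mean is at most $1/\theta_k$.

For the limits, put $P=\sum_{k\in I}p^{(k)}$. Use the variables $u_k=\theta_kp^{(k)}$, $k\in I$, and $q=(p^{(k)})_{k\in F}/(1-P)$. Their density is proportional to
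$$1\{P<1\}(1-P)^{|F|-1}\exp\Big(-\sum_{k\in I}u_k-(1-P)\theta_F^\top q\Big).$$
Dominated convergence gives both limits. □

### A.1 Proof of Theorem 2

It suffices to prove (4) along a subsequence of any sequence of horizons $T\to\infty$ and processes in $\mathcal C$. After extraction and relabelling, we may assume that action 1 is optimal and that $\lambda_T\delta_k\to\theta_k\in[0,\infty]$ for each $k$.

Let $F=\{k:\theta_k<\infty\}$, and let $I$ be its complement. In round $t$, let $q$ be $p$ conditioned on $F$, and put
$$P_t=\sum_{k\in I}p^{(k)},\qquad r_t=\delta^\top p,\qquad r_t^F=\delta_F^\top q .$$
Also put $\bar n_k=\sum_{t\le T}p_{t-1}^{(k)}$.

*Step 1: an upper bound for the actions in $I$.* For a set $S$ of actions, the function $f_S(x)=-\ln\sum_{j\in S}e^{-x^{(j)}}$ is concave. Its gradient is $G_1(x)$ conditioned on $S$. It satisfies Lemma 1 with $M=1/p(S)$, where $p(S)=\sum_{j\in S}p^{(j)}$, and
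$$\sum_j\frac{\partial_j^2f_S}{p^{(j)}}=-\frac{|S|-1}{p(S)}.$$
Consider the potential
$$\Psi_t=\beta_t(f_F-f_{\{1,\dots,N\}})(\zeta_t/\beta_t)=-\beta_t\ln(1-P_{t+1})\ge0 .$$
Apply Lemma 1 to $f_{\{1,\dots,N\}}$. To $f_F$, apply Lemma 1 if $P_t\le1/2$ and concavity otherwise. The first part of the update then has conditional expected increment at most
$$r_t^F-r_t+\lambda_t^{-1}\big(|I|+CP_t+C\varepsilon_t\big).$$

The derivative of the potential with respect to the temperature is the entropy of $\rho$ minus the entropy of $\rho$ conditioned on $F$. This is at most $C\sqrt{\rho(I)}$. By (A.4), the second part of the update adds at most $C(\beta_t/t)\sqrt{P_{t+1}}$. Hence
$$\mathbb E\Psi_T+\sum_{t\le T}\mathbb E(r_t-r_t^F)\le|I|R_T+C+C\sum_{t\le T}\mathbb E\Big(\frac{P_t+\varepsilon_t}{\lambda_t}+\frac{\beta_t}t\sqrt{P_{t+1}}\Big).\tag{A.7}$$

This derivation needs only B1, and works for any set in place of $F$. For the set $\{1\}$ it gives
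$$\mathbb E\{-\beta_T\ln p_T^{(1)}\}+\sum_{t\le T}\mathbb Er_t\le CR_T.\tag{A.8}$$
If $I$ is nonempty, then $\sum_t\mathbb EP_t\le CT/(\lambda_T\min_I\delta_k)$. So $(P_t)$ is negligible.

Moreover, $r_t-r_t^F=\sum_{k\in I}p^{(k)}(\delta_k-r_t^F)$, and $r_t^F=O(1/\lambda_T)=o(\delta_k)$ for $k\in I$. From (A.7), (A.1) and Lemma 2 we obtain
$$\sum_{k\in I}\delta_k\mathbb E\bar n_k\le(|I|+o(1))R_T.\tag{A.9}$$

*Step 2: the matching lower bound.* Fix $k\in I$, and take $g(p)=p^{(k)}$ in (A.5). By (9) and (A.4),
$$\beta(p_t^{(k)}-p^{(k)})=\frac{1-Np^{(k)}+O(\varepsilon_t)}\lambda-p^{(k)}(\delta_k-r_t)+\beta\xi_t+O\Big(\frac{\beta_t}t\sqrt{p_t^{(k)}}\Big).\tag{A.10}$$
We need a sharper variance bound here. If $Y\le\beta/2$, then (A.3) gives
$$|\tilde p^{(k)}-p^{(k)}|\le2(Y/\beta)\,|p^{(k)}-1\{k_t=k\}|.$$
The event $Y>\beta/2$ has conditional probability at most $16\sigma^2/\beta^2$. Thus $\mathbb E(\beta\xi_t)^2\le C(\Delta^2\mathbb Ep^{(k)}+1)$. These variances add up to $o(T\Delta_T^2)=o(R_T^2)$.

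Fix $\tau\in(0,1)$, and put $\chi_t=\min\{1,(T-t)/(\tau T)\}$. Multiply (A.10) by $\chi_t$ and sum. Since $\chi_T=0$, summation by parts bounds the left side in absolute value by $C+C_\tau\sum_t(\beta_t/t)p_t^{(k)}$. By (A.1),
$$\sum_t\chi_tp_{t-1}^{(k)}(\delta_k-r_t)=\sum_t\frac{\chi_t}{\lambda_t}+o(R_T)\quad\text{in }L^1 .$$
For large $T$, the sum on the right is at least $(1-\tau)R_T$. Therefore
$$\delta_k\bar n_k\ge(1-\tau)R_T+\sum_t\chi_tp_{t-1}^{(k)}r_t-o(R_T),\tag{A.11}$$
with the remainder again in $L^1$.

Since $\tau$ is arbitrary, the negative part of $\delta_k\bar n_k-R_T$ has expectation $o(R_T)$. Together with (A.9), this proves
$$\mathbb E|\delta_k\bar n_k-R_T|=o(R_T),\qquad k\in I.\tag{A.12}$$
Now sum (A.11) over $k\in I$, use (A.9), and let $\tau\to0$. This also proves
$$\sum_{t\le sT}\mathbb EP_tr_t=o(R_T)\qquad\text{for every }s<1.\tag{A.13}$$

*Step 3: the actions in $F$.* This is the only step that uses B3. That condition says that $\nu_t:=\beta_{t-1}\lambda_t=o(t)$.

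Fix $k\in F$ and $s\in(0,1)$, and let $g$ be given by Lemma 3(a) for $\sqrt s\,\theta_F$. Choose a smooth $\psi$ equal to 1 on $[0,1/4]$ and to 0 on $[1/2,1]$. Then $\bar g(p)=\psi(p(I))g(q)$ is smooth on $\Theta$.

For $t/T$ in a compact subset of $(0,1)$,
$$\big|L_{\lambda_t\delta}\,\bar g(p)-L^F_{\lambda_t\delta_F}g(q)\big|\le CP_t(1+\lambda_tr_t).$$
If $P_t\le1/4$, this follows from (8) and $p^{(j)}=(1-P_t)q^{(j)}$ for $j\in F$. Otherwise it follows from $|\partial_j\bar g|+|\partial_j^2\bar g|\le Cp^{(j)}$. Since $\lambda_t\delta_F=\sqrt{t/T}\,\theta_F+o(1)$, we get
$$L_{\lambda_t\delta}\,\bar g(p)=p^{(k)}-\pi_F^{(k)}(\sqrt s\,\theta_F)+O\big(P_t(1+\lambda_tr_t)+|\sqrt{t/T}-\sqrt s|\big)+o(1).\tag{A.14}$$
The constant may depend on $s$.

Let $B\subset(0,1)$ be a closed interval. Apply (A.5) to $\bar g$, sum over $t\in TB$, and multiply by $\nu_T/T$. The telescoping term and the temperature changes (A.4) contribute $O(\nu_T/T)$. The martingale contributes $O(\sqrt{\nu_T/T})$ in $L^2$. The terms $\varepsilon_t$ contribute $o(1)$ in $L^1$, by Lemma 2. Hence
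$$\frac1T\sum_{t\in TB}\frac{\nu_T}{\nu_t}\,L_{\lambda_t\delta}\,\bar g(p_{t-1})\to0\quad\text{in }L^1 .$$
Here $\nu_T/\nu_t=T/t+o(1)$. By (A.13) and Step 1, $\sum_{t\in TB}\mathbb EP_t(1+\lambda_tr_t)=o(T)$.

Combine this with (A.14) and the continuity of $\pi_F$. For any $\epsilon>0$, the point $s$ has a neighbourhood such that, for every closed interval $B$ inside it,
$$\limsup\frac1T\,\mathbb E\Big|\sum_{t\in TB}\big(p_{t-1}^{(k)}-\pi_F^{(k)}(\sqrt{t/T}\,\theta_F)\big)\Big|\le\epsilon|B| .$$
By compactness, $[\epsilon,1-\epsilon]$ splits into finitely many such intervals. Letting $\epsilon\to0$, we conclude that
$$\frac{\bar n_k}T\to\int_0^1\pi_F^{(k)}(\sqrt s\,\theta_F)\,ds>0\quad\text{in }L^1,\qquad k\in F.\tag{A.15}$$

*Step 4: conclusion.* Note that $\pi(\lambda_ta)=\pi(\lambda_t\delta)$. By Lemma 3(b) and bounded convergence, $n_k^*(T)/T$ has the limit in (A.15) for $k\in F$.

For $k\in I$, the array $1-\lambda_t\delta_k\pi^{(k)}(\lambda_t\delta)$ lies in $[0,1]$ and is negligible. So $\delta_kn_k^*(T)\sim R_T$ by (A.1). In both cases $n_k^*(T)\to\infty$ and $\bar n_k/n_k^*(T)\to1$ in $L^1$.

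Finally, $n_k(T)-\bar n_k$ is a martingale with variance at most $\mathbb E\bar n_k$. This proves (4).

Lemma 3(b) gives $\sum_k\delta_kn_k^*(T)\le(N-1)R_T$. So (1) and (4) bound the worst-case risk by $(N-1+o(1))R_T/T$. By (A.12), this value is attained by any fixed process with a unique optimal action. □

### A.2 Proof of Theorem 1

For a fixed process, $F$ is the set of optimal actions. Steps 1 and 2 did not use B3, so (A.12) holds for every suboptimal $k$. Replace $\bar n_k$ by $n_k(T)$ as in Step 4, and apply (1) and (2). □

### A.3 Proof of Theorem 3

(i) Take $T\to\infty$ along a sequence with $\Delta_T\le K\ln^*T$. In the rounds $T/2<t\le T$, put $z=\Delta_T/(\beta_Tp^{(2)})$. Let $S$ be the expected number of these rounds with $z>1$. We first show that $S\ge cT$ for some $c>0$.

Let $d_t=\ln(p_t^{(1)}/p_t^{(2)})$ and $\Lambda=\ln(\beta_T/\Delta_T)$, so that $d_{t-1}=\Lambda+\ln z+\ln p^{(1)}$. In the first part of the update, $d$ either rises by $(\Delta+1)/(\beta p^{(2)})\le2z$ or falls by $\Delta/(\beta p^{(1)})$. Its mean increment is $1/\beta$.

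Define $y_1=3$ and $y_{i+1}=3e^{y_i+2}$. Consider an index $i$ with $y_i\le\ln T$, and put $h=\Lambda+y_i$. For large $T$, the mean increment of $\min(d,h)$ in the first part of the update is as follows.

- If $z\le y_i/3$, it equals $1/\beta\ge1/\beta_T$, because $d$ cannot pass $h$.
- If $z>e^{y_i+2}$, it is zero, because $d>h+1$ and a fall is smaller than 1.
- In the zone $y_i/3<z\le e^{y_i+2}$, it is at least $-2\Delta_T/\beta_T$.

The temperature changes lower $\min(d,h)$ by at most $Ch$ in total over these rounds. By (A.8), the negative part of $d_{\lfloor T/2\rfloor}$ has mean at most $CR_T/\beta_T$.

Let $S_i$ be the expected number of rounds in the $i$th zone. Since $\min(d_T,h)\le h$ and $\beta_Th+R_T=o(T)$, summation gives
$$2\Delta_TS_i\ge T/2-S-o(T),$$
uniformly in $i$. The zones are disjoint subsets of $\{z>1\}$. As $y_{i+1}\le\exp(\exp y_i)$, at least $(\ln^*T)/3$ indices are available for large $T$. Summing over them, we get $6KS\ge T/2-S-o(T)$. Thus $S\ge cT$.

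Now repeat Step 1 with $F=\{1\}$, keeping the two actions separate. Let $J_j$ and $w_j$ be the values of $J$ and $w$ when $k_t=j$. The mean increment of the potential in the first part of the update is
$$-p^{(2)}+\beta\sum_{j=1,2}p^{(j)}\big(p^{(j)}J_j+\ln(1-w_j)\big).$$
By the Taylor bound in Lemma 1, the term $j=1$ is at most $C(p^{(2)}+1/\Delta)/\lambda$. Here we use $\min(1,z_1)\le2p^{(2)}+2\Delta/\beta$.

The term $j=2$ is at most $\beta(p^{(2)})^2(J_2-1+e^{-J_2})$. We have $u-1+e^{-u}\le u^2/2$ for $u\ge0$, and $u-1+e^{-u}\le0.9\,u^2/2$ for $u\ge1/2$. So this term is at most
$$\lambda^{-1}\big(1-0.1\cdot1\{J_2\ge1/2\}+C/\Delta\big).$$

In the rounds counted by $S$, we have $J_2\ge1/2$ and $\lambda_t\le2\lambda_T$. By (A.8), the array $p^{(2)}_{t-1}$ is negligible. Summing as in Step 1 gives
$$\mathbb En_2(T)\le R_T-\frac{S}{20\lambda_T}+o(R_T).$$
Since $T/\lambda_T\sim R_T/2$, part (i) follows.

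(ii) By B1 and the failure of B3, there is a sequence $T\to\infty$ along which $cT\le\nu_t\le CT$ for $T/3\le t\le2T$. Put $v_t=p_t^{(1)}-1/2$. By (A.4) and (A.5), the increments of $v_t$ in this range consist of a term $O(1/T)$ and a martingale difference of variance $O(1/T)$. Thus, for $T/3\le t\le T$ and $h\le1$,
$$\mathbb E|v_{t'}-v_t|\le C\sqrt h\qquad\text{whenever }0\le t'-t\le hT .$$

Suppose that $n_1(t)/t\to1/2$ in probability. Then $\mathbb E|\sum_{s<t}v_s|=o(t)$. So the averages of $v$ over blocks of length $hT$ in this range tend to zero in $L^1$. Letting $h\to0$, we obtain $\max_{T/3\le t\le T}\mathbb E|v_t|\to0$.

Apply (A.5) to $g=v^2$, for which $L_0g=1/2-6v^2$. The temperature change alters $g$ by $O((|v_t|+1/t)/t)$. Using Lemma 2,
$$\mathbb Ev_T^2\ge\sum_{T/2<t\le T}\frac{1/2-6\,\mathbb Ev_{t-1}^2-C\,\mathbb E\varepsilon_t}{\nu_t}-o(1)\ge c'>0$$
for large $T$. This is a contradiction. □

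### A.4 Proof of Corollary 1

Consider the vectors with components
$$1\{k_t=k\}\,\frac{\eta_t-a_k}{s_k\sqrt{n_k^*(T)}},\qquad k\le N .$$
They are martingale differences for the filtration $\sigma(\mathcal F_t,k_{t+1})$. Their conditional covariance matrices add up to the diagonal matrix with entries $n_k(T)/n_k^*(T)$. By (4), this matrix tends to the identity in probability.

The absolute moments of order $2+\alpha$ of the $k$th components add up to $O(n_k^*(T)^{-\alpha/2})$, and $n_k^*(T)\to\infty$ by Step 4. Lyapunov's condition therefore holds, and the martingale central limit theorem (Hall and Heyde (1980)) gives a standard Gaussian limit for the sum.

By Burkholder's inequality, the martingale
$$\sum_{t\le T}1\{k_t=k\}\big((\eta_t-a_k)^2-s_k^2\big)$$
has absolute moment of order $1+\alpha/2$ at most $C\,\mathbb En_k(T)$. Hence $\hat s_k/s_k\to1$ in probability. Slutsky's lemma and (4) finish the proof. □
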